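# FROM PRODUCTS TO SUMS: A NEAR-OPTIMAL ZEROTH-ORDER METHOD FOR CONFLICT-AVOIDANT MULTI-OBJECTIVE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Black-box multi-objective learning (MOL) trains $d$ parameters on $M$ objectives using only function values. In the nonconvex case, the guarantee for the SZMOD algorithm needs $\varepsilon^{-6}$ samples and $Md\,\varepsilon^{-4}$ evaluations to reach Pareto stationarity population risk $\varepsilon$. Finite-difference versions of the best first-order methods need $\varepsilon^{-3}$ samples and $Md\,\varepsilon^{-3}$ evaluations. We give an algorithm that uses $\tilde{\mathcal O}(\varepsilon^{-3})$ samples and
$$\tilde{\mathcal O}\big((d+M)\,\varepsilon^{-3}\min\{M,d,1/\varepsilon\}\big)$$
evaluations. With high probability, every step is close to the population conflict-avoidant direction and decreases every population objective. For $d\ge M$, we prove that this evaluation count is optimal up to logarithms among all algorithms whose trajectories have small cumulative conflict-avoidance error. The cost of avoiding conflicts therefore grows linearly in $M$ and saturates at $M\approx1/\varepsilon$. In high dimension the bounds also match in the accuracy of the directions.

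## 1 INTRODUCTION

In multi-objective learning, one model is judged by several losses. The problem is
$$\min_{x\in\mathbb R^d}F(x):=[f_1(x),\dots,f_M(x)],\qquad f_m(x)=\mathbb E_z f_{z,m}(x),\tag{1}$$
and the learner has $n$ independent samples $z$. The multiple-gradient descent algorithm (Fliege & Svaiter, 2000; Désidéri, 2012) follows the conflict-avoidant (CA) direction, along which all objectives decrease. Chen et al. (2023) studied how following this direction interacts with optimization and generalization.

When gradients are unavailable, the direction must be found from function values (Ye et al., 2024; Barbosa et al., 2025). The paper *From Conflicts to Convergence* (Anonymous) does so with SZMOD, which estimates full Jacobians by coordinate differences. Its main results, Theorems 5 and 6 there, bound the Pareto stationarity (PS) population risk by $\mathcal O(n^{-1/6})$ for nonconvex losses and by $\mathcal O(n^{-1/2})$ for strongly convex losses.

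With gradients, the better nonconvex sample complexity $\mathcal O(\varepsilon^{-3})$ is known. It is attained by MoCo+ (Fernando et al., 2024) and, under weaker assumptions than ours, by ClipVR-MGDA (Zhuo et al., 2026). Both form a full Jacobian for every sample, which costs $M(d+1)$ evaluations in a black box. Single-objective lower bounds (Arjevani et al., 2023; Xia & Yuan, 2026) do not say whether this product is necessary.

We answer that question with Probing Zeroth-order Multi-objective Descent (PZMD) and a matching lower bound.

| Method | Samples | Scalar evaluations |
|---|---|---|
| SZMOD | $\varepsilon^{-6}$ | $Md\,\varepsilon^{-4}$ |
| MoCo+ or ClipVR-MGDA with coordinate differences | $\varepsilon^{-3}$ | $Md\,\varepsilon^{-3}$ |
| PZMD (Theorem 3) | $\varepsilon^{-3}$ | $\min\{M,1/\varepsilon\}\,d\,\varepsilon^{-3}$ |
| Lower bound with conflict avoidance (Theorem 5) | unrestricted | $\min\{M,1/\varepsilon\}\,d\,\varepsilon^{-3}$ |

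The table takes $d\ge M$ and a small constant relative CA accuracy $\eta$, and it omits logarithms. The first two rows charge $Md$ per Jacobian and ignore any further dependence on $M$. There are three difficulties.

- **Finding the direction without the Jacobian.** The slopes of all objectives along one vector cost $\mathcal O(M)$ evaluations, and the gradient of one objective costs $\mathcal O(d)$. We alternate between these, following the sublinear game solvers of Grigoriadis & Khachiyan (1995) and Clarkson et al. (2012). The matrix we probe is a SPIDER estimator (Fang et al., 2018) that need not be assembled. Related ingredients in first-order MOL are objective sampling (Xiao et al., 2023), weights driven by loss differences (Liu et al., 2023), and entropic weight updates (Yang et al., 2024; Chayti et al., 2026).

- **Error amplification through the weights.** The CA direction is only $1/2$-Hölder continuous (Svaiter, 2018; Huang & Chen, 2026). The resulting plug-in bound for relative accuracy $\eta$ carries a factor $\eta^{-4}$. We show that only the slopes need this precision. The $d$-dimensional gradients need only a factor $\eta^{-2}$.

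- **Proving that the cost is necessary.** Our hard instance makes the objectives take turns determining the CA direction, with a new hidden vector in each turn.

## 2 PRELIMINARIES

### 2.1 NOTATION

Norms are Euclidean, $\Delta^M$ is the probability simplex, and $\nabla F(x)\in\mathbb R^{d\times M}$ has columns $\nabla f_m(x)$. The notation $\tilde{\mathcal O}$ hides absolute constants and logarithms.

### 2.2 ZEROTH-ORDER ACCESS

The samples $z_1,z_2,\dots$ are i.i.d. and are seen only through evaluations. One **evaluation** chooses $(i,m,x)$ and returns the number $f_{z_i,m}(x)$. As in SZMOD, a sample may be evaluated repeatedly. The coordinate estimate of a function $f$ is
$$\hat\nabla f(x)=\sum_{j=1}^d\frac{f(x+ve_j)-f(x)}{v}\,e_j .$$
If $\nabla f$ is $L$-Lipschitz, its error is at most $Lv\sqrt d/2$.

### 2.3 PROBLEM SETUP

Let $a^*$ be the point of least norm in the convex hull of $\nabla f_1(x),\dots,\nabla f_M(x)$. Among points of the hull, it is characterized by
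$$\langle\nabla f_m(x),a^*\rangle\ge\|a^*\|^2\quad\text{for all }m.\tag{2}$$
Consequently, every $a$ in the hull satisfies
$$\|a-a^*\|^2\le\|a\|^2-\|a^*\|^2.\tag{3}$$
The **CA direction** is $u(x)=-a^*$, and the **PS population risk** is $R(x)=\|a^*\|$. We define the CA direction for the population objectives, whereas the SZMOD analysis uses the empirical ones.

**Assumption 1.** Every $\nabla f_{z,m}$ is $L$-Lipschitz.

**Assumption 2.** $\|\nabla f_{z,m}(x)\|\le G$ for all $z,m$ and all $x\in X_0:=\{x:f_m(x)\le f_m(x_0)\ \forall m\}$.

**Assumption 3.** Some $\lambda^0\in\Delta^M$, which need not be known, satisfies $F(x_0)\lambda^0-\inf_xF(x)\lambda^0\le D$.

These are the nonconvex assumptions of SZMOD, with the gap stated for the population and the gradient bound required only on $X_0$.

**Definition 1.** A trajectory $x_{t+1}=x_t+\alpha_tu_t$, for $0\le t<T$ and $0<\alpha_t\le1/L$, is an **$(\varepsilon,\eta)$-solution** if
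$$R(x_T)\le\varepsilon\qquad\text{and}\qquad\sum_{t<T}\alpha_t\|u_t-u(x_t)\|^2\le\eta^2D.\tag{4}$$

For a constant step size, the second condition bounds the average CA error by $\eta^2D/(\alpha T)$. The normalization matters because even static weights have vanishing average CA error, as Chayti et al. (2026) observe. Indeed, by (3) and the descent lemma, exact gradient descent on $F\lambda^0$ makes the sum in (4) at most $2D$. A small constant $\eta$ thus asks for a constant-factor improvement on the guarantee for static weighting.

## 3 A PROBING ALGORITHM FOR BLACK-BOX MOL

Fix $\varepsilon\in(0,G]$, $\eta\in(0,1]$ and $\delta\in(0,1)$. With the unoptimized constant $C=2^{24}$, set
$$\rho=\frac\varepsilon2,\quad \bar T=\Big\lfloor\frac{3LD}{\rho^2}\Big\rfloor+1,\quad q=\Big\lceil\frac G\rho\Big\rceil,\quad \iota=\log\frac{8M\bar T}{\delta},\quad v=\frac{\eta^2\rho}{qL\sqrt{Cd}},$$
$$b_i=\Big\lceil\frac{CG\iota}{\eta^{2i}\rho}\Big\rceil\quad(i=1,2),\qquad B=\lceil\eta^{-2}\rceil .$$
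Let $K$ be the least positive integer with $K\ge CG^2(\iota+\log K)/(\eta\rho)^2$, and let $\gamma=\sqrt{\iota/(KB)}/(3G\rho)$. Write $\Pi$ for projection onto the centered ball of radius $\rho$.

**Batches.** Split the data into disjoint batches $S_t^2$, for $0\le t<\bar T$. A batch has size $qb_2$ if $q$ divides $t$, and size $b_2$ otherwise. Let $S_t^1$ consist of its first $qb_1$ or $b_1$ samples, respectively.

**Probes.** At iteration $t$, put $t_0=q\lfloor t/q\rfloor$. A *draw of level $i$* selects uniformly $z\in S^i_{t_0}$, then $t'\in\{t_0+1,\dots,t\}$, then $z'\in S^i_{t'}$. It defines
$$\tilde f_m(h)=f_{z,m}(x_{t_0}+h)+(t-t_0)\big[f_{z',m}(x_{t'}+h)-f_{z',m}(x_{t'-1}+h)\big],\tag{5}$$
where the bracket is omitted if $t=t_0$. Each probe makes a fresh draw.

- The *gradient probe* $\mathsf g(m)$ uses level 1 and returns $\hat\nabla\tilde f_m(0)$.
- The *slope probe* $\mathsf s(m,w)$ uses level 2 and returns $\|w\|\big(\tilde f_m(vw/\|w\|)-\tilde f_m(0)\big)/v$, or $0$ if $w=0$.

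All evaluations are cached. Slope probes may alternatively return $\langle\hat\nabla\tilde f_m(0),w\rangle$. Before the run, we choose the version with the smaller cost bound in Appendix C.

**Algorithm 1** Probing Zeroth-order Multi-objective Descent (PZMD)

For $t=0,\dots,\bar T-1$:

1. Set $\hat a_0=0$ and $\pi=(1/M,\dots,1/M)$.
2. For $k=1,\dots,K$:
   - Set $w_k=-\Pi\hat a_{k-1}$.
   - Repeat $B$ times: record $\pi$, obtain $y_m=\mathsf s(m,w_k)$ for every $m$, and update $\pi_m\propto\pi_me^{\gamma y_m}$.
   - Let $\lambda^k$ be the average of these $B$ recorded vectors, and draw $m_k\sim\lambda^k$.
   - Set $\hat g_k=\mathsf g(m_k)$ and $\hat a_k=\frac1k\sum_{i\le k}\hat g_i$.
3. Set $\bar w=\frac1K\sum_kw_k$, $\lambda_t=\frac1K\sum_k\lambda^k$ and $\hat a=\hat a_K$.
4. If $\|\hat a\|\le3\rho/2$, stop with $T=t$.
5. Set $u_t=\|\hat a\|\bar w/\rho$, $\alpha_t=\rho/(L\|\hat a\|)$ and $x_{t+1}=x_t+\alpha_tu_t$.

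If the loop never stops, set $T=\bar T$.

**Remark 1.** Every step equals $\bar w/L$ and has length at most $\rho/L$. Also $\alpha_t\le1/L$.

## 4 OPTIMIZATION OF PZMD

Condition on the data and on the earlier iterations. Call the probes at $x_t$ **accurate** if, for all $m$ and $w$, they always satisfy $\|\mathsf g(m)\|\le3G$ and $|\mathsf s(m,w)|\le3G\|w\|$, and
$$\|\mathbb E\,\mathsf g(m)-\nabla f_m(x_t)\|\le\beta_1,\qquad|\mathbb E\,\mathsf s(m,w)-\langle\nabla f_m(x_t),w\rangle|\le\beta_2\|w\|.\tag{6}$$
Here $\beta_i=5\eta^i\rho/\sqrt C$, and the expectations are over the draw.

**Theorem 1** (Distance to the CA direction and common descent). *Suppose Assumption 1 holds and the probes at $x_t$ are accurate. With conditional probability at least $1-(M+3)e^{-\iota}$, the following holds. If PZMD stops at $t$, then $R(x_t)\le\varepsilon$. Otherwise $R(x_t)>\rho$, $\alpha_t\le8\rho/(7LR(x_t))$, and*
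$$\|u_t-u(x_t)\|\le\tfrac\eta2R(x_t),\qquad\|\nabla F(x_t)\lambda_t+u(x_t)\|\le\tfrac\eta2R(x_t),\tag{7}$$
$$f_m(x_{t+1})\le f_m(x_t)-\frac{\varepsilon R(x_t)}{6L}\quad\text{for every }m.\tag{8}$$

The first bound in (7) concerns the direction actually taken. The second concerns the weights, as in the CA measure of SZMOD. The proof is in Appendix A.

## 5 GENERALIZATION OF PZMD

The probes reuse training data, while (6) compares them with population gradients. The next theorem, proved in Appendix B, controls this gap.

**Theorem 2** (Population accuracy of the probes). *Suppose Assumptions 1 and 2 hold, and fix $t<\bar T$. The probability that iteration $t$ is reached with $x_{t_0}\in X_0$ and with inaccurate probes is at most $4Me^{-\iota}$.*

**Remark 2.** This takes the place of the stability bound $\mathcal O(\sqrt{T/n})$ used for SZMOD. Each batch is independent of the base points at which it is evaluated, so reusing it in (5) causes no further generalization error.

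## 6 THE JOINT COST OF OPTIMIZATION, CONFLICT AVOIDANCE AND GENERALIZATION

Put $N_{\rm step}=1+LD/\varepsilon^2$ and $N_{\rm ep}=1+LD/(G\varepsilon)$.

**Theorem 3** (The general nonconvex case). *Suppose Assumptions 1–3 hold. With probability at least $1-\delta$, PZMD returns an $(\varepsilon,\eta)$-solution in which every step satisfies (7) and (8). It uses $n=\tilde{\mathcal O}\big(G^2N_{\rm ep}/(\eta^4\varepsilon^2)\big)$ samples, and its number of evaluations is*
$$Q=\tilde{\mathcal O}\left(\frac{G^2}{\varepsilon^2}\Big[\frac{d\min\{N_{\rm step},MN_{\rm ep}\}}{\eta^2}+\frac{M\min\{N_{\rm step},dN_{\rm ep}\}}{\eta^4}\Big]\right).\tag{9}$$
*In particular, if $\varepsilon\le LD/G$, then*
$$Q=\tilde{\mathcal O}\left(\frac{GLD}{\varepsilon^3}\Big[\frac{d\min\{M,G/\varepsilon\}}{\eta^2}+\frac{M\min\{d,G/\varepsilon\}}{\eta^4}\Big]\right).\tag{10}$$

**Remark 3.** We always have $R(x_T)\le G+\bar T\rho$. Taking $\delta=\varepsilon/(G+\bar T\rho)$ and constant $\eta$ therefore gives
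$$\mathbb E\,R(x_T)=\tilde{\mathcal O}\big((GLD/n)^{1/3}+G/\sqrt n\big).$$
This improves the exponent $1/6$ of SZMOD to the known first-order exponent $1/3$. The gain over finite-difference versions of the first-order methods is in $Q$, by a factor of order $\min\{M,d\}\varepsilon/G$, up to logarithms, when that factor exceeds one. For $M$ and $d$ large enough, the whole run costs less than one coordinate Jacobian.

**Theorem 4** (The strongly convex case). *Suppose Assumptions 1 and 2 hold and each $f_m$ is $\mu$-strongly convex. Let $\kappa=L/\mu$ and $\varepsilon\le G/(2\kappa)$. With probability at least $1-\delta$, restarted PZMD reaches $R(x_T)\le\varepsilon$, and every step satisfies (7) and (8). It uses*
$$n=\tilde{\mathcal O}\Big(\frac{G^2}{\eta^4\varepsilon^2}\Big),\qquad Q=\tilde{\mathcal O}\left(\frac{G^2}{\varepsilon^2}\Big[\frac{d\min\{M,\kappa\}}{\eta^2}+\frac{M\min\{d,\kappa\}}{\eta^4}\Big]\right).$$

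**Remark 4.** For fixed $\kappa$ and $\eta$, risk $\tilde{\mathcal O}(n^{-1/2})$ costs $\tilde{\mathcal O}((d+M)n)$ evaluations. The SZMOD schedule for this rate costs $\Theta(Mdn^2)$.

Theorems 3 and 4 are proved in Appendix C. The converse below, proved in Appendix D, allows any randomized algorithm with unlimited samples and computation. The algorithm may query anywhere, reuse samples, and choose its trajectory after its last query.

**Theorem 5** (Lower bound). *There is an absolute constant $c>0$ with the following property. Let $d\ge2$, $M\ge1$, $0<\eta\le c$ and $0<\varepsilon\le c\min\{G/\sqrt{\log d},\,LD/G\}$. Suppose an algorithm makes at most $Q$ evaluations and returns an $(\varepsilon,\eta)$-solution with probability at least $3/4$ on every instance satisfying Assumptions 1–3. Then*
$$Q\ge\frac{cX}{\log X},\qquad X=\frac{GLD}{\varepsilon^3}\Big[\frac{d\min\{M,G/\varepsilon\}}{\eta^2}+\frac{M-1}{\eta^4}\Big].\tag{11}$$
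*This holds even if all sample losses are globally $G$-Lipschitz.*

**Corollary 1.** *In the range of Theorem 5, suppose either that $\eta$ is constant and $d\ge M$, or that $d\ge\max\{M,G/\varepsilon\}/\eta^2$. Then the evaluation complexity of finding an $(\varepsilon,\eta)$-solution is*
$$\tilde\Theta\Big(\frac{d\,GLD}{\eta^2\varepsilon^3}\min\Big\{M,\frac G\varepsilon\Big\}\Big).$$

*Proof.* In both cases the first term in (10) dominates up to a constant, and it matches the first term in (11). ∎

**Remark 5.** The bounds also match for constant $d\ge2$ and all $M\ge2$. Theorem 5 concerns the steps a method takes. It does not apply to stationarity alone or to estimating only the weights.

## 7 CONCLUSION

PZMD attains PS population risk $\tilde{\mathcal O}(n^{-1/3})$ from function values while following the population CA direction at every step. Its evaluation count is optimal up to logarithms in the regimes of Corollary 1. Outside them, a factor $\min\{d,G/\varepsilon\}$ separates the second terms of (10) and (11). We have not proved optimality of the sample size, or of the dependence on $\kappa$ in Theorem 4.

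## REFERENCES

Anonymous. From conflicts to convergence: A zeroth-order method for multi-objective learning. Manuscript under double-blind review.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

M. Barbosa, J. Lopes, P. Santos, R. Serra, and G. Silva. A quadratic regularization method with finite-difference gradient approximations for multiobjective optimization. *Optimization Online*, 2025.

E. M. Chayti, A. Mirrokni, and M. Jaggi. Geometry-aware multi-objective optimization: Norm-constrained oracles with entropic weight updates. arXiv:2610.13773, 2026.

L. Chen, H. Fernando, Y. Ying, and T. Chen. Three-way trade-off in multi-objective learning: Optimization, generalization and conflict-avoidance. arXiv:2305.20057, 2023.

K. Clarkson, E. Hazan, and D. Woodruff. Sublinear optimization for machine learning. *Journal of the ACM*, 2012.

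J.-A. Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *Comptes Rendus Mathématique*, 2012.

J. Duchi, M. Jordan, M. Wainwright, and A. Wibisono. Optimal rates for zero-order convex optimization: The power of two function evaluations. *IEEE Transactions on Information Theory*, 2015.

C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

H. Fernando et al. Variance reduction can improve trade-off in multi-objective learning. *ICASSP*, 2024.

J. Fliege and B. Svaiter. Steepest descent methods for multicriteria optimization. *Mathematical Methods of Operations Research*, 2000.

M. Grigoriadis and L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Operations Research Letters*, 1995.

C. Huang and L. Chen. Regularity-aware stochastic MGDA with adaptive per-iterate conflict-avoidant update. arXiv:2607.15412, 2026.

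B. Liu, Y. Feng, P. Stone, and Q. Liu. FAMO: Fast adaptive multitask optimization. *NeurIPS*, 2023.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

B. Svaiter. The multiobjective steepest descent direction is not Lipschitz continuous, but is Hölder continuous. *Operations Research Letters*, 2018.

Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

P. Xiao, H. Ban, and K. Ji. Direction-oriented multi-objective learning: Simple and provable stochastic algorithms. arXiv:2305.18409, 2023.

L. Yang, L. Tang, J. Lv, Y. He, and X. Yang. Mirror descent method for stochastic multi-objective optimization. arXiv:2410.06632, 2024.

F. Ye, Y. Lyu, X. Wang, Y. Zhang, and I. Tsang. Adaptive stochastic gradient algorithm for black-box multi-objective learning. *ICLR*, 2024.

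F. Zhuo, Y. Yang, and Y. Zhou. ClipVR-MGDA: Optimal stochastic algorithm for generalized-smooth multi-objective optimization. arXiv:2612.12134, 2026.

## A PROOF OF THEOREM 1

We use the following inequality (Pinelis, 1994, Theorem 3.5). If $\xi_k$ are martingale differences in a Euclidean space with $\|\xi_k\|\le c_k$ for constants $c_k$, then
$$\Pr\Big(\big\|\textstyle\sum_k\xi_k\big\|>\sqrt{2\iota\sum_kc_k^2}\Big)\le2e^{-\iota}.\tag{12}$$

Write $A=\nabla F(x_t)$, with columns $g_m$. Let $a^*=-u(x_t)$, $r=\|a^*\|$ and $a=A\lambda_t$. Define the Huber function
$$H(b)=-\min_{\|w\|\le\rho}\Big\{\langle b,w\rangle+\tfrac12\|w\|^2\Big\}=\begin{cases}\|b\|^2/2,&\|b\|\le\rho,\\ \rho\|b\|-\rho^2/2,&\|b\|>\rho.\end{cases}$$
It is convex, its gradient $\Pi b$ is 1-Lipschitz, and $\langle\Pi b,b\rangle=H(b)+\frac12\|\Pi b\|^2$. Put
$$w^*=-\Pi a^*,\qquad w^\circ=-\Pi a,\qquad V=\frac1K\sum_k\|w_k-w^*\|^2,$$
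$$P=\max_m\frac1K\sum_k\Big(\langle g_m,w_k\rangle+\tfrac12\|w_k\|^2\Big),\qquad\Gamma=P+H(a).$$

**Step 1: the gap $\Gamma$ controls two distances.** The maximum defining $P$ is at least the same expression with $a^*$ in place of $g_m$. The function $\langle a^*,w\rangle+\frac12\|w\|^2$ is 1-strongly convex, and its minimum on the ball is $-H(a^*)$, attained at $w^*$. Hence
$$P+H(a^*)\ge V/2.\tag{13}$$
Convexity and 1-smoothness of $H$ give
$$H(a)-H(a^*)\ge\langle\Pi a^*,a-a^*\rangle+\tfrac12\|w^\circ-w^*\|^2\ge\tfrac12\|w^\circ-w^*\|^2.\tag{14}$$
The last inequality uses (2) and the fact that $\Pi a^*$ is a nonnegative multiple of $a^*$. Adding (13) and (14) gives $\Gamma\ge\frac12(V+\|w^\circ-w^*\|^2)$.

**Step 2: the weight updates.** Every slope has absolute value at most $Y=3G\rho$. Hoeffding's lemma gives $\log\sum_m\pi_me^{\gamma y_m}\le\gamma\langle\pi,y\rangle+\gamma^2Y^2/2$. Telescoping over the $KB$ updates yields, for every $m$,
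$$\sum\big(y_m-\langle\pi,y\rangle\big)\le\frac{\log M}\gamma+\frac{\gamma Y^2KB}2\le\tfrac32Y\sqrt{\iota KB}.$$
Each summand lies in $[-2Y,2Y]$, and its conditional mean is within $2\beta_2\rho$ of $\langle g_m-A\pi,w_k\rangle$. By Azuma–Hoeffding, the sum of conditional means exceeds the displayed sum by at most $3Y\sqrt{\iota KB}$, except with probability $e^{-\iota}$. Thus, except with probability $Me^{-\iota}$,
$$\max_m\frac1K\sum_k\langle g_m-A\lambda^k,w_k\rangle\le14G\rho\sqrt{\frac\iota{KB}}+2\beta_2\rho\le\frac{24\eta^2\rho^2}{\sqrt C}.\tag{15}$$

**Step 3: the direction updates.** We have $\hat a_k-\hat a_{k-1}=(\hat g_k-\hat a_{k-1})/k$, which has norm at most $6G/k$. Smoothness of $H$ and the identity for $\langle\Pi b,b\rangle$ give
$$kH(\hat a_k)\le(k-1)H(\hat a_{k-1})-\langle\hat g_k,w_k\rangle-\tfrac12\|w_k\|^2+18G^2/k.$$
Summing over $k$,
$$H(\hat a)+\frac1K\sum_k\Big(\langle\hat g_k,w_k\rangle+\tfrac12\|w_k\|^2\Big)\le\frac{18G^2(1+\log K)}K\le\frac{18\eta^2\rho^2}C.\tag{16}$$
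Let $e_k=\hat g_k-A\lambda^k$, with average $\bar e=\hat a-a$. Convexity gives $H(\hat a)\ge H(a)-\langle w^\circ,\bar e\rangle$. Combining this with (15) and (16),
$$\Gamma\le\Big(\frac{24}{\sqrt C}+\frac{18}C\Big)\eta^2\rho^2+\frac1K\sum_k\langle e_k,w^*-w_k\rangle+\langle\bar e,w^\circ-w^*\rangle.\tag{17}$$

**Step 4: gradient errors enter quadratically.** Condition on the history just before $m_k$ is drawn. Then $e_k$ is the sum of its conditional mean, of norm at most $\beta_1$, and a martingale difference $\xi_k$, of norm at most $6G$. The vector $h_k=w^*-w_k$ is determined by this history. Since $\|\hat g_k\|\le3G$, Hoeffding's lemma gives the conditional bound
$$\mathbb E\,e^{\tau\langle\xi_k,h_k\rangle}\le e^{9\tau^2G^2\|h_k\|^2/2}.$$
Take $\tau=1/(36G^2)$ and apply Markov's inequality to the resulting supermartingale. Except with probability $e^{-\iota}$,
$$\frac1K\sum_k\langle\xi_k,h_k\rangle\le\frac V8+\frac{36G^2\iota}K.$$
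By Young's inequality, the conditional means contribute at most $V/8+2\beta_1^2$ to (17). The last term of (17) is at most $\|\bar e\|^2+\frac14\|w^\circ-w^*\|^2$. By (12), except with probability $2e^{-\iota}$,
$$\|\bar e\|\le\beta_1+6G\sqrt{2\iota/K}\le14\eta\rho/\sqrt C.$$
Step 1 bounds $V/4+\frac14\|w^\circ-w^*\|^2$ by $\Gamma/2$. Therefore $\Gamma/2\le(24/\sqrt C+300/C)\eta^2\rho^2$. With $\theta=\eta/8$ and $C=2^{24}$, we conclude that
$$\Gamma\le\theta^2\rho^2,\qquad\|\hat a-a\|\le\theta\rho,\tag{18}$$
except with probability $(M+3)e^{-\iota}$.

**Step 5: consequences.** If the algorithm stops, then $r\le\|a\|\le3\rho/2+\theta\rho\le\varepsilon$.

Otherwise $\|a\|\ge11\rho/8$, so $H(a)\ge7\rho^2/8$. By (13), $H(a)-H(a^*)\le\Gamma$. Hence $H(a^*)>\rho^2/2$, which means $r>\rho$. The formula for $H$ then gives $r\le\|a\|\le r+\theta^2\rho$. By (3), $\|a-a^*\|^2\le3\theta^2r^2$, which proves the second bound in (7).

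Next, (13), (14) and Jensen's inequality give $\|\bar w-w^*\|^2\le V\le2\theta^2\rho^2$. Since $u(x_t)=rw^*/\rho$,
$$\|u_t-u(x_t)\|\le\big|\|\hat a\|-r\big|+\frac r\rho\|\bar w-w^*\|\le2\theta\rho+\sqrt2\,\theta r\le\frac{\eta r}2.$$
Also $\|\hat a\|\ge r-\theta\rho\ge7r/8$, which gives the bound on $\alpha_t$. Finally, smoothness and Jensen's inequality give
$$L\big(f_m(x_{t+1})-f_m(x_t)\big)\le\langle g_m,\bar w\rangle+\tfrac12\|\bar w\|^2\le P\le\Gamma-H(a^*)\le\frac{\rho^2}{64}-\rho r+\frac{\rho^2}2\le-\frac{\rho r}3.$$
This is (8). ∎

## B PROOF OF THEOREM 2

Extend the trajectory by keeping it constant after stopping. Condition on the history before batch $t_0$, and suppose $x_{t_0}\in X_0$.

Steps have length at most $\rho/L$, so $\|\nabla\tilde f_m(0)\|\le G+(q-1)\rho\le2G$. The gradient of $\tilde f_m$ is $2qL$-Lipschitz. The finite-difference error is therefore at most $qLv\sqrt d=\eta^2\rho/\sqrt C$ for a gradient probe. For either version of the slope probe, it is at most this amount times $\|w\|$. This proves the required almost-sure bounds.

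At level $i$, the mean of $\nabla\tilde f_m(0)$ over the draw is
$$\frac1{qb_i}\sum_{z\in S^i_{t_0}}\nabla f_{z,m}(x_{t_0})+\sum_{t'=t_0+1}^t\frac1{b_i}\sum_{z\in S^i_{t'}}\big(\nabla f_{z,m}(x_{t'})-\nabla f_{z,m}(x_{t'-1})\big).$$
Each $x_{t'}$ is determined before batch $t'$ is used. The difference between this expression and $\nabla f_m(x_t)$ is thus a sum of martingale differences, one per sample. Their squared norm bounds sum to at most
$$qb_i\Big(\frac{2G}{qb_i}\Big)^2+(q-1)b_i\Big(\frac{2\rho}{b_i}\Big)^2\le\frac{8G\rho}{b_i}.$$
By (12), the difference has norm at most $4\sqrt{G\rho\iota/b_i}\le4\eta^i\rho/\sqrt C$, except with probability $2e^{-\iota}$. Adding the finite-difference error gives (6), simultaneously for all $w$. A union bound over $m$ and $i$ completes the proof. ∎

## C PROOFS OF THEOREMS 3 AND 4

**Proof of Theorem 3.** The failure events of Theorems 1 and 2 have total probability at most $\bar T(5M+3)e^{-\iota}\le\delta$. Outside them, induction with (8) shows that all iterates lie in $X_0$ and that Theorem 1 applies at every iteration.

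Average (8) with weights $\lambda^0$ and sum over $t$ to get
$$\sum_{t<T}\rho R(x_t)\le3LD.$$
Each term exceeds $\rho^2$, so $T<\bar T$. Hence the stopping rule was triggered and $R(x_T)\le\varepsilon$. Moreover,
$$\sum_{t<T}\alpha_t\|u_t-u(x_t)\|^2\le\frac{\eta^2}4\cdot\frac8{7L}\sum_{t<T}\rho R(x_t)\le\eta^2D.$$

Level $i$ contains $n_i\le b_i(2\bar T+q)=\tilde{\mathcal O}\big(G^2N_{\rm ep}/(\eta^{2i}\varepsilon^2)\big)$ samples, and $n=n_2$.

There are at most $K\bar T$ gradient probes, each costing at most $3(d+1)$ evaluations. There are at most $MKB\bar T$ slope probes, each costing at most 6 in the first version. On the other hand, (5) pairs each sample with at most two base points. With caching, all coordinate estimates at level $i$ together cost at most $2Mn_i(d+1)$. Choosing the cheaper version of the slope probe gives
$$Q\le(d+1)\min\{3K\bar T,\,2Mn_1\}+M\min\{6KB\bar T,\,2(d+1)n_2\}.$$
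Since $K=\tilde{\mathcal O}(G^2/(\eta\varepsilon)^2)$ and $\bar T=\mathcal O(N_{\rm step})$, this proves (9). If $\varepsilon\le LD/G$, then $N_{\rm step}\le2LD/\varepsilon^2$ and $N_{\rm ep}\le2LD/(G\varepsilon)$, which gives (10). ∎

**Proof of Theorem 4.** Let $\bar k=\lceil\log_2(G/\varepsilon)\rceil$ and $\varepsilon_k=2^{\bar k-k}\varepsilon$ for $1\le k\le\bar k$. Stage $k$ runs PZMD on fresh data from the previous output. It uses accuracy $\varepsilon_k$, gap $D_k=2\varepsilon_k^2/\mu$ and failure probability $\delta/\bar k$.

Inductively, stage $k$ starts at some $x\in X_0$ with $R(x)\le2\varepsilon_k$. For $k=1$ this follows from $G\le2\varepsilon_1$. If $\lambda$ attains $R(x)$, strong convexity gives
$$F(x)\lambda-\inf F\lambda\le R(x)^2/(2\mu)\le D_k.$$
So Theorem 3 applies, with $N_{\rm step}=1+2\kappa$ and $N_{\rm ep}=1+2\kappa\varepsilon_k/G$. The stated costs follow from
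$$\sum_k\frac{1+2\kappa}{\varepsilon_k^2}=\mathcal O\Big(\frac\kappa{\varepsilon^2}\Big),\qquad\sum_k\frac{1+2\kappa\varepsilon_k/G}{\varepsilon_k^2}=\mathcal O\Big(\frac1{\varepsilon^2}+\frac\kappa{G\varepsilon}\Big)=\mathcal O\Big(\frac1{\varepsilon^2}\Big).\qquad∎$$

## D PROOF OF THEOREM 5

The constants $C_0,\dots,C_3\ge1$ below are absolute, and $c$ is chosen small after them. We may assume $Q\ge1$. Relabeling samples in order of first use, we may also assume that only $z_1,\dots,z_Q$ are evaluated.

### D.1 A solution must cross many windows

Write $x=(s,y)\in\mathbb R\times\mathbb R^p$, with $p=d-1$ and $x_0=0$. For a width $\ell\in[48\varepsilon/L,\,G/L]$, put $W=\lfloor D/(16\varepsilon\ell)\rfloor$. Then $W\ge1$ and
$$\frac D{32\varepsilon}\le W\ell\le\frac D{16\varepsilon}.$$
For $1\le j\le W$, *window* $j$ is the interval of length $\ell$ centered at $c_j=(j-\frac12)\ell$. Its *core* is the set $|s-c_j|\le\ell/4$.

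Let $\omega=256\eta\varepsilon$. A trajectory *tracks* window $j$ if some step starts in its core and the $\alpha_t$-weighted mean of $\|u_t-u(x_t)\|^2$ over such steps is at most $\omega^2$.

**Lemma 1.** *Let $\eta\le1/256$. Suppose $R\le5\varepsilon$ everywhere and $R>\varepsilon$ wherever $s\le W\ell$. Then every $(\varepsilon,\eta)$-solution tracks at least $15W/16$ windows.*

*Proof.* The trajectory ends with $s>W\ell$, so the projections of its steps onto the $s$-axis cover $[0,W\ell]$. Let $\delta_t=\|u_t-u(x_t)\|$, and call a step *bad* if $\delta_t>\varepsilon$.

A bad step has length at most $\alpha_t(5\varepsilon+\delta_t)\le6\alpha_t\delta_t^2/\varepsilon$. Bad steps therefore have total length at most $6\eta^2D/\varepsilon$. They cover more than half of $I_j=[c_j-\ell/8,c_j+\ell/8]$ for at most $48\eta^2D/(\varepsilon\ell)\le W/32$ indices $j$.

Every other step has length at most $6\varepsilon\alpha_t\le\ell/8$, so it starts in core $j$ if it meets $I_j$. For each remaining $j$, the steps starting in core $j$ thus have $\sum\alpha_t\ge\ell/(48\varepsilon)$.

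By (4), at most $W/32$ cores have $\sum\alpha_t\delta_t^2>32\eta^2D/W$. Outside the two exceptional sets, the weighted mean is at most
$$\frac{32\eta^2D}W\cdot\frac{48\varepsilon}\ell\le49152\,\eta^2\varepsilon^2\le\omega^2.\qquad∎$$

**Lemma 2.** *Consider a prior on instances satisfying Assumptions 1–3 and the hypotheses of Lemma 1. Charge each evaluation to at most one window, and let $Q_j$ count those charged to $j$. Suppose that, for some $Q_0>0$ and every $j$,*
$$\Pr(Q_j\le Q_0\text{ and window }j\text{ is tracked})\le5/8.\tag{19}$$
*Then $Q>Q_0W/16$.*

*Proof.* Otherwise at most $W/16$ windows have $Q_j>Q_0$. On success, the event in (19) then holds for at least $7W/8$ windows. The expected number of such windows is at least $\frac34\cdot\frac78W>\frac58W$, a contradiction. ∎

Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals 1 on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 1 for $s\le W\ell$ and to 0 for $s\ge(W+1)\ell$, with $|\chi'|\le2/\ell$.

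### D.2 The first term of (11)

As in Duchi et al. (2015), the dimension factor comes from noisy linear measurements of a hidden vector.

**Construction.** Take $\ell=\max\{G/(LM),\,C_0\varepsilon/L\}$ with $C_0\ge48$. Assign window $j$ to the objective $m\equiv j\pmod M$. Define $h_m(0)=0$ and
$$h_m'(s)=-\chi(s)\Big[4\varepsilon-2\varepsilon\sum_{j\equiv m}\varphi\Big(\frac{s-c_j}\ell\Big)\Big].$$
Then $|h_m'|\le4\varepsilon$, and $|h_m''|\le L/2$ for large $C_0$. Define $\psi:\mathbb R^p\to\mathbb R^{2p}$ by
$$\psi(y)=\frac G{L\sqrt p}\Big(\cos\frac{L\sqrt p\,y_i}G,\ \sin\frac{L\sqrt p\,y_i}G\Big)_{i\le p}.$$
It has norm $G/L$, and its Jacobian $\psi'(y)$ has orthonormal columns. For $a\in\mathbb R^{2p}$ with blocks $a_{(i)}\in\mathbb R^2$, put $|a|_*=\sqrt p\max_i\|a_{(i)}\|\ge\|a\|$, and
$$\Phi_j^a(x)=\varphi\Big(\frac{s-c_j}{M\ell}\Big)\langle a,\psi(y)\rangle.$$
The Hessian of $\langle a,\psi\rangle$ is diagonal, with entries at most $L|a|_*/G$ in absolute value. Since $M\ell\ge G/L$, the product rule gives
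$$\|\nabla\Phi_j^a\|\le C_1\|a\|,\qquad\|\nabla^2\Phi_j^a\|\le C_1L|a|_*/G.$$

Set
$$G'=\frac G{4C_1},\quad\Lambda=\log(16Qp),\quad\sigma^2=\frac{G'^2}{2p\Lambda},\quad\tau^2=\frac{C_2\omega^2}p,\quad C_2=2000.$$
The prior draws independent vectors $\vartheta_j\sim\mathcal N(0,\tau^2I_{2p})$. It resets $\vartheta_j$ to zero unless $|\vartheta_j|_*\le G'$ and $\|\vartheta_j\|\le\varepsilon/(4C_1)$. A sample is $z=(\xi_j)_{j\le W}$, with independent $\xi_j\sim\mathcal N(0,\sigma^2I_{2p})$, each reset to zero unless $|\xi_j|_*\le G'$. The losses are
$$f_{z,m}(x)=h_m(s)+\sum_{j\equiv m}\Phi_j^{\vartheta_j+\xi_j}(x).$$
For fixed $m$, the summands have disjoint supports in $s$. Charge an evaluation to the window whose summand is active, if there is one.

**Validity.** The bounds above make every loss $G$-Lipschitz and $L$-smooth. By symmetry $\mathbb E\xi_j=0$, so $f_m=h_m+\sum_{j\equiv m}\Phi_j^{\vartheta_j}$. The gradient of this sum over $j$ has norm at most $\varepsilon/4$. Each objective has gap at most $4\varepsilon(W+1)\ell+\varepsilon G/(2L)\le D$. We have $R\le5\varepsilon$ everywhere. For $s\le W\ell$, every $\partial_sf_m\le-7\varepsilon/4$, so $R>\varepsilon$.

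On core $j$, the gradient $g$ of the assigned objective is within $\varepsilon/4$ of $(-2\varepsilon,0)$. Every other gradient $g'$ is within $\varepsilon/4$ of $(-4\varepsilon,0)$. Thus $\langle g'-g,g\rangle\ge(4-\frac12-\frac98)\varepsilon^2>0$. By (2), $u(x)=-g$, so
$$\text{the }y\text{-component of }u(x)\text{ on core }j\text{ is }-\psi'(y)^\top\vartheta_j.\tag{20}$$

**Removing the resets.** Fix $j$. Condition on the algorithm's random seed and on all variables of the other windows.

The probability that $\xi_j$ is reset in one of the first $Q$ samples is at most $Qpe^{-\Lambda}=1/16$. By Markov's inequality and a union bound over blocks, the probability that $\vartheta_j$ is reset is at most
$$32C_1^2C_2\omega^2/\varepsilon^2+p\exp\big(-G'^2/(2C_2\omega^2)\big)\le1/16$$
for small $c$. We may therefore work in the experiment with no resets in window $j$, at a cost of $1/8$ in probability. In that experiment, we measure tracking only by the error against the $y$-component in (20). This can only enlarge the event.

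**The posterior.** An evaluation charged to $j$ reveals one linear functional of $\vartheta_j+\xi_j$ for one sample. Orthogonalize it against earlier functionals on the same sample, and discard it if it is redundant. This produces a unit vector $a_k$ determined by the past. Given $\vartheta_j$ and the past, the new observation has law $\mathcal N(\langle a_k,\vartheta_j\rangle,\sigma^2)$.

Multiplying these likelihoods shows that the posterior of $\vartheta_j$ is Gaussian, with precision
$$\tau^{-2}I+\sigma^{-2}\sum_ka_ka_k^\top,$$
where the sum has at most $Q_j$ terms.

Let $Q_0=p\sigma^2/(2\tau^2)$, and fix a transcript with $Q_j\le Q_0$. The second matrix has trace at most $p/(2\tau^2)$, so at most $p/2$ of its eigenvalues exceed $\tau^{-2}$. The posterior covariance is therefore at least $\tau^2/2$ on a subspace $U$ of dimension at least $3p/2$.

The transcript determines the trajectory. For a step starting in core $j$, the range of $\psi'(y_t)$ meets $U$ in a subspace of dimension $k\ge p/2$. Apply the isometry $\psi'(y_t)$ to the error in (20) and project onto this subspace. The error is then at least $\|Z\|$, where $Z$ is a $k$-dimensional Gaussian vector with covariance at least $(\tau^2/2)I$. Whatever its mean,
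$$\Pr(\|Z\|^2\le2\omega^2)\le e\,\mathbb E\,e^{-\|Z\|^2/(2\omega^2)}\le e\Big(1+\frac{C_2}{2p}\Big)^{-k/2}\le\frac e{\sqrt{1+C_2/4}}\le\frac18.$$
The third inequality is Bernoulli's.

Tracking requires at least half of the weight in the core to have squared error at most $2\omega^2$. By Markov's inequality, this has posterior probability at most $1/4$. Adding the cost $1/8$ of removing the resets proves (19).

Lemma 2 now gives
$$Q>\frac{Q_0W}{16}=\Omega\Big(\frac{dG^2}{\Lambda\eta^2\varepsilon^2}\cdot\frac D{\varepsilon\ell}\Big)=\Omega\Big(\frac{X_1}\Lambda\Big),$$
where $X_1$ is the first term of $X$. If $Q\le X_1$, then $\Lambda=\mathcal O(\log X_1)$, because $p\le X_1$. In either case $Q=\Omega(X_1/\log X_1)$.

### D.3 The second term of (11)

Let $M\ge2$. This construction uses the square-root sensitivity of the CA direction (Svaiter, 2018; Huang & Chen, 2026).

**Construction.** Take $\ell=G/L$ and $\zeta=3\omega/\varepsilon\le1$. Let $\phi_j(s)=(s-c_j)\varphi((s-c_j)/\ell)$. Then $\phi_j'=1$ on core $j$, $|\phi_j'|\le C_3$ and $|\phi_j''|\le C_3/\ell$. Put $G''=G/(2C_3)$ and $\nu=2\zeta^2\varepsilon/G''\le1/2$.

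Independently for each $j$, the prior sets $m_j=0$ with probability $1/2$, and otherwise draws $m_j$ uniformly from $\{1,\dots,M-1\}$. A sample consists of independent signs $z_{j,m}$ with mean $\nu\mathbf 1\{m=m_j\}$. Let $h(0)=0$ and $h'=-2\varepsilon\chi$, and define
$$f_{z,M}=h(s),\qquad f_{z,m}=h(s)+2\zeta\varepsilon y_1+G''\sum_jz_{j,m}\phi_j(s)\quad(m<M).$$

**Validity.** For small $c$, these losses are $G$-Lipschitz and $L$-smooth. Assumption 3 holds with all weight on objective $M$. We have $R\le2\varepsilon$ everywhere. For $s\le W\ell$, every $\partial_sf_m\le-2\varepsilon+2C_3\zeta^2\varepsilon<-\varepsilon$, so $R>\varepsilon$.

On core $j$, in the coordinates $(s,y_1)$, objective $M$ has gradient $2\varepsilon(-1,0)$. Objective $m_j$, if $m_j\ne0$, has gradient $2\varepsilon(-1+\zeta^2,\zeta)$. All others have gradient $2\varepsilon(-1,\zeta)$. Checking (2) gives
$$u(x)=(2\varepsilon,0)\ \text{ if }m_j=0,\qquad u(x)=\frac{2\varepsilon}{1+\zeta^2}(1,-\zeta)\ \text{ otherwise}.$$
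In the second case, the weights are $1/(1+\zeta^2)$ on $m_j$ and the rest on $M$. The two $y_1$-components differ by at least $\zeta\varepsilon=3\omega$. If window $j$ is tracked, the weighted mean of the $y_1$-components of $u_t$ in its core is within $\omega$ of the true value. It therefore reveals whether $m_j=0$.

**Testing.** Charge an evaluation to the window whose interior contains $s$. It reveals at most one sign of that window. Let $Q_0=(M-1)/(8\nu^2)$. Condition on the seed and on the other windows, and halt the algorithm before $Q_j$ exceeds $Q_0$.

Let $P_m$ be the law of the transcript when $m_j=m$. Let $N_m$ count the distinct signs of objective $m$ read in window $j$. The chain rule for relative entropy gives
$$\mathrm{KL}(P_0\|P_m)\le-\tfrac12\log(1-\nu^2)\,\mathbb E_0N_m\le\nu^2\,\mathbb E_0N_m.$$
Since $\sum_mN_m\le Q_0$, Pinsker's and Jensen's inequalities give
$$\mathrm{TV}\Big(P_0,\frac1{M-1}\sum_{m=1}^{M-1}P_m\Big)\le\sqrt{\frac{\nu^2Q_0}{2(M-1)}}=\frac14.$$
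No test decides whether $m_j=0$ with probability above $5/8$, so (19) holds. Lemma 2 yields
$$Q=\Omega\Big(\frac{(M-1)GLD}{\eta^4\varepsilon^3}\Big).$$
Taking the larger of the bounds from D.2 and D.3 proves (11). ∎
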